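# A short proof of a semilocal convergence theorem for Steffensen's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro and Hernández-Verón proved a semilocal convergence theorem for Steffensen's method in $\mathbb R^m$ for systems whose divided differences are Lipschitz up to an additive constant. We give a shorter proof, with the same radius and the same conclusions. Its induction carries one inequality: after the first step, the residual plus a fixed multiple of the distance travelled does not increase. The hypotheses are unchanged, except that in a degenerate affine case the first iterate must be assumed to lie in the domain, since the statement is otherwise false. Outside that case, the proof also works under a slightly weaker condition on the radius.

**Keywords:** Nonlinear system of equations; Steffensen's method; Semilocal convergence; Divided difference.

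## 1. Introduction

Let $F:D\subseteq\mathbb R^m\to\mathbb R^m$ be defined on a non-empty open convex set, and consider the system $F(x)=0$. When $F'$ is unavailable, Newton's method can be imitated by means of a divided difference of first order, that is, a matrix $[u,v;F]$, given for distinct $u,v\in D$, such that $[u,v;F](u-v)=F(u)-F(v)$. The nodes $x_n$ and $x_n+F(x_n)$ lead to Steffensen's method,

$$
\begin{cases}
x_0\in D,\\
x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=[x_n,x_n+F(x_n);F],\quad n\ge0.
\end{cases}\tag{1}
$$

The semilocal convergence of (1) and its variants has been studied with the majorant principle [4], recurrent functions [1] and recurrence relations [2,5]. We are concerned with Theorem 2 of Ezquerro and Hernández-Verón [6], which covers differentiable and nondifferentiable systems. Their proof is the only earlier one that we know. It works out the first two steps and then carries five estimates through an induction. It sums a geometric series to confine the iterates, sums another to obtain the Cauchy property, and ends with a separate perturbation argument for uniqueness.

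Our aim is to replace this scheme by a subtraction. Write $r_n=\|F(x_n)\|$ and $s_n=\|x_{n+1}-x_n\|$. The hypotheses of the theorem provide constants $\mu>\lambda$ for which $\mu s_n\le r_n$ and $r_{n+1}\le\lambda s_n$ when $n\ge1$, so that

$$(\mu-\lambda)s_n\le r_n-r_{n+1}.$$

The right side telescopes. The resulting bound on the length of the path keeps the iterates in the domain and makes them converge. It also explains the equation that defines the radius in [6].

The ingredients have earlier sources. Bounding a step by the decrease of a non-negative function is the condition in Caristi's fixed point theorem [3]. A margin of the form $\mu-\lambda$ appears in Graves' theorem [7]. Arguments driven by the residual are familiar for Newton-type methods; see Polyak and Tremba [8, Theorem 1] and Roubal [9, Lemma 3.1], who both conclude by summing geometric bounds. The two estimates in our Lemma 1 are essentially those of [6], and we prove them again. Our contribution is to reduce the rest of the proof to a single invariant. No result from these works is assumed.

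Section 2 fixes the conditions, and Section 3 contains the whole proof. Sections 4 and 5 describe a by-product concerning the admissible parameters. We use any norm on $\mathbb R^m$ and the induced matrix norm. The open and closed balls are written $B(x,\varrho)$ and $\overline{B(x,\varrho)}$.

## 2. Starting conditions

If $F(x_n)=0$ for some $n$, the method stops and the sequence is regarded as constant from there on. As in [6], we take $x_0,\ x_0+F(x_0)\in D$ with $F(x_0)\ne0$, and suppose:

- (C₁) $\|F(x_0)\|\le\delta$;
- (C₂) $A_0$ is invertible and $\|A_0^{-1}\|\le\beta$;
- (C₃) there are $L,K\ge0$ such that, for all $x,y,u,v\in D$ with $x\ne y$ and $u\ne v$,
$$\|[x,y;F]-[u,v;F]\|\le L+K(\|x-u\|+\|y-v\|).$$

The constant $L$ is what admits nondifferentiable terms such as $|x|$. For a radius $R>0$, we put

$$\lambda=L+K\delta(1+\beta),\qquad M=\beta\lambda,\qquad \mu=\frac1\beta-L-K(2R+\delta),\qquad \gamma=\mu-\lambda .$$

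## 3. Semilocal convergence of Steffensen's method

We apply (C₃) twice, once for a lower bound and once for an upper bound.

**Lemma 1.** *Assume (C₁)–(C₃), and let $R>0$ be such that $\mu>0$.*

*(a) For distinct $u,v\in D\cap\overline{B(x_0,R)}$ and every $h\in\mathbb R^m$, we have $\|[u,v;F]h\|\ge\mu\|h\|$, so that $[u,v;F]$ is invertible. On $D\cap\overline{B(x_0,R)}$, the function $F$ is injective and continuous.*

*(b) If a step of (1) leads from $x_n$ to $x_{n+1}\in D$, with $0<r_n\le\delta$ and $s_n\le\beta\delta$, then $r_{n+1}\le\lambda s_n$.*

**Proof.** (a) We have $\|A_0h\|\ge\|h\|/\beta$ and $\|[u,v;F]-A_0\|\le L+K(2R+\delta)$, so the triangle inequality gives the lower bound. Taking $h=u-v$ shows that $F$ is injective on the set. It is Lipschitz there because the matrices $[u,v;F]$ are uniformly bounded.

(b) Since $F(x_n)=-A_n(x_{n+1}-x_n)$, we have $x_{n+1}\ne x_n$ and
$$F(x_{n+1})=([x_{n+1},x_n;F]-A_n)(x_{n+1}-x_n).$$
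Hence $r_{n+1}\le(L+K(s_n+r_n))s_n\le\lambda s_n$. □

We can now prove the theorem of [6]. The proviso for $L=K=0$ is not stated there, and we show after the proof that it is necessary.

**Theorem 2.** *Assume (C₁)–(C₃). Suppose that the equation*

$$t=\frac{\beta\delta\,(1-\beta(L+K(2t+\delta)))}{1-\beta(L+K(2t+\delta))-M}+M\delta\tag{2}$$

*has a positive root, and that its smallest positive root $R$ satisfies*

$$M+\beta(L+K(2R+\delta))<1\tag{3}$$

*and $B(x_0,R)\subset D$. If $L=K=0$, suppose also that $x_1\in D$. Then the sequence (1) is well defined, stays in $\overline{B(x_0,R)}$ and converges to a solution $x^*$ of $F(x)=0$, which is the only solution in that closed ball.*

**Proof.** If $L=K=0$, then $F(x)=F(x_0)+A_0(x-x_0)$, its only zero is $x_1$, and $s_0\le\beta\delta=R$. So let $M>0$.

Condition (3) says that $\gamma>0$, and in particular $M=\beta\lambda<\beta\mu\le1$. Equation (2) says that
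$$R=\beta\delta\mu/\gamma+M\delta=\beta\delta+M\delta/\gamma+M\delta .$$
With $c=\max\{1,1/\gamma\}$, we therefore have

$$\gamma>0\qquad\text{and}\qquad\beta\delta+cM\delta<R.\tag{4}$$

We claim that, for each $n\ge1$ until the method stops, $x_n$ is defined, lies in $B(x_0,R)$ and satisfies

$$\boxed{\,r_n+\gamma\,(s_1+\dots+s_{n-1})\le M\delta.\,}\tag{5}$$

For $n=1$, we have $s_0\le\beta\delta<R$, and Lemma 1(b) gives $r_1\le\lambda\beta\delta=M\delta$.

Suppose that the claim holds for $n$ and that $r_n>0$. Multiplying (5) by $c$ and using $c\gamma\ge1$ and $s_0\le\beta\delta$, we get

$$\|x_n-x_0\|+c\,r_n\le\beta\delta+cM\delta<R.\tag{6}$$

Thus every point within distance $cr_n$ of $x_n$ lies in $B(x_0,R)$. One such point is $x_n+F(x_n)$. By Lemma 1(a), $A_n$ is then invertible and $s_n\le r_n/\mu\le cr_n$, so $x_{n+1}$ is another. Since $r_n\le M\delta\le\delta$ and $s_n\le M\delta/\mu\le\beta\delta$, Lemma 1(b) yields

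$$r_{n+1}+\gamma s_n\le(\lambda+\gamma)s_n=\mu s_n\le r_n .$$

This gives (5) for $n+1$ and proves the claim.

If the method stops, it does so at a solution in $B(x_0,R)$. Otherwise $\sum s_n<\infty$ by (5), so $x_n$ tends to a limit $x^*$, which lies in $B(x_0,R)$ by (6). As $r_{n+1}\le\lambda s_n\to0$, continuity gives $F(x^*)=0$. Uniqueness is the injectivity in Lemma 1(a). □

The proof gives a meaning to the three terms of $R=\beta\delta+M\delta/\gamma+M\delta$. They bound, respectively, the first step, the total length of the later steps, and the distance from a later iterate $x_n$ to $x_n+F(x_n)$. The rate found in the course of the proof in [6] is not needed, but it is not lost either: $\mu s_{n+1}\le r_{n+1}\le\lambda s_n$, and $\lambda/\mu$ is the ratio called $P$ there.

The argument in [6] takes $P>0$, and so tacitly excludes $L=K=0$. To see that this case needs the proviso, take $F(x)=x/2$ on $D=(0,2)$, with $x_0=1$, $\delta=1/2$ and $\beta=2$. Then $R=1$ and all the other hypotheses hold, but $x_1=0\notin D$ and $F$ has no zero in $D$.

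## 4. Domain of parameters

When $M>0$, conditions (2) and (3) entered the proof only through (4). We have therefore also proved the following.

**Corollary 3.** *Assume (C₁)–(C₃) with $L+K>0$. The conclusions of Theorem 2 hold for every $R>0$ such that $B(x_0,R)\subset D$ and (4) is satisfied, where $c=\max\{1,1/\gamma\}$.*

To compare the two results, we describe the parameters for which a suitable radius exists. The inclusion $B(x_0,R)\subset D$ remains a separate requirement.

**Lemma 4.** *Let $K>0$ and $\sigma=1/\beta-2L-K\delta(2+3\beta)$. Equation (2) has a smallest positive root, and this root satisfies (3), if and only if*

$$\sigma\ge\sqrt{8KM\delta}+2KM\delta.\tag{7}$$

*If $\beta\ge1$, then some $R>0$ satisfies (4) if and only if*

$$\sigma>\sqrt{8KM\delta}.\tag{8}$$

**Proof.** For every $R$, we have $\gamma=\sigma-2K(R-\beta\delta)$.

Put $R=\beta\delta+M\delta+u$. Then $R$ solves (2) exactly when $u\gamma=M\delta$, that is,
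$$2Ku^2-(\sigma-2KM\delta)u+M\delta=0.$$
For such a root, (3) is equivalent to $u>0$. The quadratic has a positive root exactly when (7) holds, and all its roots are then positive. This proves the first assertion.

If $\beta\ge1$, then $\gamma\le1$. With $R=\beta\delta+u$, condition (4) becomes $u>0$ and $u(\sigma-2Ku)>M\delta$. This is impossible for $\sigma\le0$. For $\sigma>0$, the maximum of $u(\sigma-2Ku)$ is $\sigma^2/(8K)$, which gives (8). □

## 5. A differentiable case and a nondifferentiable case

Two scalar equations show that (8) can hold while (7) fails. In both, $D=\mathbb R$, $x_0=0$, $A_0=1$ and $\beta=K=1$.

First, let $F(x)=x^2+0.89x+0.11$, with $L=0$ and $\delta=0.11$. Then $M=0.22$ and $\sigma=0.45$. The right side of (7) is $0.4884$, so Theorem 2 does not apply with these constants. For $R=0.22$, however, $\gamma=0.23$ and $\beta\delta+cM\delta=0.2152\ldots<R$. By Corollary 3, the method converges to the zero $x^*=-0.1483\ldots$

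Second, let $F(x)=x^2+0.89x+0.01|x|+0.1$, with $L=0.02$ and $\delta=0.1$. Then $M=0.22$ and $\sigma=0.46$. The right side of (7) is $0.4635\ldots$, so (7) fails again. For $R=0.2$, we have $\gamma=0.26$ and $\beta\delta+cM\delta=0.1846\ldots<R$. By Corollary 3, the method converges to the zero $x^*=-0.1340\ldots$
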